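\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,parskip}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\calS}{\mathcal S}
\newcommand{\calR}{\mathcal R}
\newcommand{\calP}{\mathcal P}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\inpr}[1]{\langle #1\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Price of a Nonconvex Regularizer:\\
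Optimal Oracle Complexity of Nonsmooth Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $f+h$, where $f$ is a Lipschitz loss available through an oracle, possibly nonsmooth and nonconvex, and $h$ is a known regularizer.
For convex $h$, a Goldstein-type stationary point with radius $\delta$ and tolerance $\epsilon$ costs $\Theta(\delta^{-1}\epsilon^{-3})$ gradient queries, the same as for $h=0$.
We determine the cost when $h$ is not convex.
Over all lower semicontinuous regularizers it is $\Theta(\delta^{-1}\epsilon^{-4})$, and over $\rho$-weakly convex regularizers it is $\Theta(\rho\epsilon^{-4})$ throughout the range $\epsilon/\delta\le\rho\lesssim1/\delta$ that connects the two rates.
The lower bounds hold for $\epsilon^2\lesssim\delta\lesssim1$ against all randomized algorithms, even when gradients are exact and $h$ is given in closed form.
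Thus a nonconvex regularizer increases the amount of information that must be collected about the loss, which does not happen for smooth losses.
The upper bounds allow stochastic gradients and follow from running online-to-nonconvex conversion on convex majorants of the Moreau envelope of $h$.
We also show that the extra cost requires coupling between coordinates: for every coordinate-separable regularizer, including $\ell_0$, $\ell_p$, SCAD, and MCP, our method needs only $O(\delta^{-1}\epsilon^{-3})$ queries.
All upper bounds extend to function-value queries at the cost of a factor of the dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

\begin{table}[t]
\centering\small
\caption{Queries to $f$ for finding a $(\delta,\epsilon)$-stationary point (Definition~\ref{def:stat}). Only $d$, $\rho$, $\delta$, and $\epsilon$ are displayed. Each lower bound holds in the parameter range of the cited result.}
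\label{tab:main}
\begin{tabular}{llll}
\toprule
Reference & Regularizer & First-order & Zeroth-order\\
\midrule
\citet{cutkosky,kornowski26} & $h=0$ & $\Theta(\delta^{-1}\epsilon^{-3})$ & --\\
\citet{ks24} & $h=0$ & -- & $O(d\delta^{-1}\epsilon^{-3})$\\
\citet{buzaglo} & Convex constraint & $\widetilde O(\delta^{-1}\epsilon^{-3})$ & $\widetilde O(d\delta^{-1}\epsilon^{-3})$\\
\citet{lty} & Convex & $O(\delta^{-1}\epsilon^{-3})$ & $O(d\delta^{-1}\epsilon^{-3})$\\
\midrule
\textbf{This work} (Thms.~\ref{thm:fo}, \ref{thm:zo}) & Separable & $O(\delta^{-1}\epsilon^{-3})$ & $O(d\delta^{-1}\epsilon^{-3})$\\
\textbf{This work} (Thms.~\ref{thm:fo}, \ref{thm:zo}, \ref{thm:lb}) & Weakly convex, $\frac\epsilon\delta\le\rho\lesssim\frac1\delta$ & $\Theta(\rho\epsilon^{-4})$ & $O(d\rho\epsilon^{-4})$\\
\textbf{This work} (Thms.~\ref{thm:fo}, \ref{thm:zo}, \ref{thm:lb}) & Arbitrary & $\Theta(\delta^{-1}\epsilon^{-4})$ & $O(d\delta^{-1}\epsilon^{-4})$\\
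\bottomrule
\end{tabular}
\end{table}

This paper concerns the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\{\Phi(x)\coloneqq f(x)+h(x)\},
\end{equation}
where $f$ is $L$-Lipschitz but need not be smooth or convex, and $h\colon\R^d\to\R\cup\{+\infty\}$ is proper and lower semicontinuous.
The loss $f$ is accessed through stochastic gradients or function values, while the regularizer $h$ is known.
We seek a point at which a subgradient of $h$ cancels, up to $\epsilon$, a convex combination of gradients of $f$ taken within distance $\delta$.

For $h=0$ this is Goldstein stationarity~\citep{goldstein,zhang20}, and online-to-nonconvex conversion (O2NC) reaches it with an optimal $O(\delta^{-1}\epsilon^{-3})$ stochastic gradients~\citep{cutkosky}.
Recently, \citet{lty} obtained the same rate for every convex $h$, and \citet{buzaglo} obtained it for convex constraints up to a logarithm.
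In terms of queries, a convex regularizer is therefore free.

Many regularizers are not convex.
Examples are the $\ell_0$ and $\ell_p$ penalties, SCAD~\citep{fan}, MCP~\citep{zhang10}, their group versions, and rank constraints.
When $f$ is smooth, these are free as well: proximal stochastic gradient descent needs $O(\epsilon^{-4})$ queries for nonconvex $h$~\citep{xu}, which is already optimal for $h=0$~\citep{arjevani}.
When $f$ is only Lipschitz, as in the sparse training of a ReLU network, we know of no query bound for general $h$.
This leads to the following question:
\begin{center}
\emph{Is a known regularizer still free when it is not convex, and if not, what does it cost?}
\end{center}

\subsection{Contributions of this paper}

We show that it is not free, and we determine its cost up to absolute constants.
Let $\Delta$ bound the initial gap, and let $h$ be $\rho$-weakly convex, where $\rho=\infty$ imposes no condition.
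The optimal number of gradient queries has order
\begin{equation}\label{eq:rate}
\frac{\Delta L^2}{\delta\epsilon^3}\cdot\min\Bigl\{1+\frac{\rho\delta}{\epsilon},\ \frac L\epsilon\Bigr\}.
\end{equation}
The first factor is the complexity without a regularizer, and the second is the price of nonconvexity.
It is constant for $\rho\le\epsilon/\delta$, then grows linearly, and stops growing at $\rho\asymp L/\delta$.
Table~\ref{tab:main} compares our bounds with earlier ones.

Our main result is the lower bound in \eqref{eq:rate} for $\rho\ge\epsilon/\delta$ (Theorem~\ref{thm:lb}); for smaller $\rho$, the known lower bounds for $h=0$ apply.
It holds for all randomized algorithms with exact gradients.
The regularizer is fixed and explicit: up to a linear term, it is an MCP penalty on pairs of coordinates over a simple convex set.
The difficulty is that Goldstein averaging can cancel features of $f$ at scales below $\delta$, which is the reason why $\delta^{-1}\epsilon^{-3}$ queries suffice for convex $h$.
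We therefore place many identical small switches in $h$, and let $f$ hold only the hidden wiring between them.
The wiring is expressed by linear identities among the partial derivatives, and such identities survive averaging.

For the upper bound, we run the conversion of \citet{lty} on convex majorants of the Moreau envelope of $h$.
The rate is governed by how well gradients of the majorant approximate subgradients of $h$ at nearby points.
Two standard majorants give \eqref{eq:rate} (Theorem~\ref{thm:fo}).

Finally, for coordinate-separable $h$ we construct a majorant with no approximation error, by taking running extrema of the slopes of the envelope.
Every separable regularizer is therefore free, however nonconvex or discontinuous it is.

The results have three limitations.
The lower bound requires $\Delta\epsilon^2/L^3\lesssim\delta\lesssim\Delta/L$ and a dimension polynomial in $L/\epsilon$.
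We count queries to $f$ and not computations with $h$.
We also do not prove that the zeroth-order bounds are jointly optimal in $d$, $\delta$, and $\epsilon$.

\section{Related work}

\paragraph{Composite optimization.}
Goldstein-type stationarity was extended to convex constraints by \citet{liu} and to convex regularizers by \citet{chen}.
Those papers, like \citet{lty} and \citet{buzaglo}, average the gradients of $f$ but keep $h$ exact, and so do we.
For nonconvex $h$ and smooth $f$, stochastic rates were given by \citet{xu} and \citet{metel}.
The latter majorize the Moreau envelope of $h$ by a quadratic, which is our first majorant.
Our second majorant convexifies by adding a quadratic, as in proximally guided methods~\citep{davis}.
Nonconvex feasible sets have also been treated through functional constraints~\citep{grimmer} and Riemannian geometry~\citep{sahinoglu}, with criteria that combine information about the feasible set from several points.

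\paragraph{Online-to-nonconvex conversion.}
O2NC is due to \citet{cutkosky}, and its zeroth-order version is due to \citet{ks24}.
The variant that keeps an anchor fixed during each block appears in \citet{lty} and \citet{buzaglo}.
Our inner loop and the proof of Lemma~\ref{lem:block} follow \citet{lty}.
What we add on the algorithmic side is the reduction through majorants and the majorant for separable regularizers.

\paragraph{Lower bounds.}
For $h=0$ and $\delta\gtrsim\epsilon$, the bound $\Omega(\delta^{-1}\epsilon^{-3})$ was proved by \citet{cutkosky} for stochastic gradients, and by \citet{kornowski26} for zero-respecting algorithms with exact gradients.
Like the latter, we nest one chain inside another.
We also use the maximum of offset affine functions from \citet{ny}, and the standard device of hiding a chain in random directions; see \citet{carmon}.

\citet{lipan} prove an $\Omega(\rho\Delta L^2\epsilon^{-4})$ bound for Moreau-envelope stationarity of an unknown $\rho$-weakly convex function.
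The expression agrees with ours, but the task is different.
Their criterion concerns one subgradient within distance about $\epsilon/\rho$, whereas ours permits averaging over a radius $\delta\gg\epsilon/\rho$.
Moving their nonconvexity into the regularizer $-\frac\rho2\nrm x^2$ cannot give our result, since this regularizer is separable and hence free by Theorem~\ref{thm:fo}.

\section{Preliminaries}

We use the Euclidean norm, write $\B(x,r)$ for a closed ball, and set $[n]=\{1,\dots,n\}$.
The indicator $\iota_X$ equals $0$ on $X$ and $+\infty$ elsewhere.

\subsection{Problem setting}\label{sec:setting}

In \eqref{eq:problem}, we are given $x_1$ with $\Phi(x_1)-\inf\Phi\le\Delta<\infty$.
We call $h$ \emph{$\rho$-weakly convex} if $h+\frac\rho2\nrm\cdot^2$ is convex, and every $h$ counts as $\infty$-weakly convex.
We call $h$ \emph{separable} if it is a sum of proper lower semicontinuous functions of single coordinates.
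The upper bounds use one of two oracles.

\begin{assumption}\label{ass:fo}
The function $f$ is differentiable. A query at $y$ returns $g$ such that, conditionally on $y$ and the past, $\E[g]=\nabla f(y)$ and $\E\nrm g^2\le G^2$, where $G\ge L$.
\end{assumption}

\begin{assumption}\label{ass:zo}
We have $f(x)=\E_\xi F(x,\xi)$, where $F(\cdot,\xi)$ is $L(\xi)$-Lipschitz and $\E L(\xi)^2\le L^2$. Each independent sample $\xi$ may be evaluated at two points.
\end{assumption}

The lower bound allows an exact \emph{local oracle}, that is, any oracle that gives the same answer at $y$ for two functions that agree near $y$.
It may return the value, the whole Clarke subdifferential, and all derivatives that exist.

\subsection{Goldstein-type stationarity}

Let $\partial f$ be the Clarke subdifferential~\citep{clarke}, and let
$\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in\B(x,\delta)}\partial f(y)$.
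For the regularizer, $\partial h$ denotes the limiting subdifferential~\citep{rw}.

\begin{definition}\label{def:stat}
A point $x$ is \emph{$(\delta,\epsilon)$-stationary} if
\[
\calR_\delta(x)\coloneqq\dist\bigl(0,\partial_\delta f(x)+\partial h(x)\bigr)\le\epsilon .
\]
\end{definition}

For convex constraints, $\calR_\delta$ is the Goldstein residual of \citet{buzaglo}.
The proximal Goldstein stationary points (PGSPs) of \citet{chen} and \citet{lty} are defined through
$\prox_{\gamma h}(x)=\argmin_z\{h(z)+\frac1{2\gamma}\nrm{z-x}^2\}$.
This set is nonempty for all $\gamma>0$, because $h\ge\inf\Phi-f$ decreases at most linearly.
Allowing it to have several elements, we call $x$ a \emph{$(\gamma,\delta,\epsilon)$-PGSP} if
\[
\calP_{\gamma,\delta}(x)\coloneqq\min\bigl\{\nrm{x-x'}/\gamma : g\in\partial_\delta f(x),\ x'\in\prox_{\gamma h}(x-\gamma g)\bigr\}\le\epsilon .
\]
For convex $h$, nonexpansiveness of the proximal map gives $\calP_{\gamma,\delta}\le\calR_\delta$ for all $\gamma$.
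We prove our upper and lower bounds for both measures.

Differentiability in Assumption~\ref{ass:fo} costs only constants.
The average $\hat f(x)$ of $f$ over $\B(x,\delta/2)$ is differentiable, $L$-Lipschitz, and within $L\delta/2$ of $f$.
A stochastic gradient of $f$ at a uniformly perturbed point is one of $\hat f$~\citep[Proposition~2]{cutkosky}.
Moreover, by \citet[Lemma~4]{ks24},
\begin{equation}\label{eq:smoothing}
\partial_{\delta/2}\hat f(x)\subseteq\partial_\delta f(x).
\end{equation}

\section{Majorized O2NC}

\subsection{Proposed conversion framework}

Fix $\mu=\delta/(4L)$. Define the Moreau envelope of $h$ and its set of slopes by
\[
e(x)=\min_z\Bigl\{h(z)+\frac{\nrm{z-x}^2}{2\mu}\Bigr\},\qquad
\calS(x)=\Bigl\{\frac{x-z}\mu : z\in\prox_{\mu h}(x)\Bigr\}.
\]
The function $e$ is locally Lipschitz, and $\calS$ is locally bounded with closed graph~\citep[Theorem~1.25 and Example~10.32]{rw}.
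By the optimality condition for $z$, every $s\in\calS(x)$ belongs to $\partial h(x-\mu s)$.

An online learner needs convex losses, so we replace $e$ in each block by a convex upper bound.
The following definition records what is needed to return from that bound to $h$.

\begin{definition}\label{def:maj}
A differentiable convex function $r\colon\R^d\to\R$ is a \emph{$\beta$-majorant at $x$} if
\begin{enumerate}
\item[(i)] $r\ge e$ and $r(x)=e(x)$;
\item[(ii)] for every $y$ there are $v$ and $s\in\calS(v)$ with $\nrm{v-x}\le\nrm{y-x}$ and $\nrm{\nabla r(y)-s}\le\beta\nrm{y-x}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:maj}
If $h$ is $\rho$-weakly convex with $\rho\in[0,\infty]$, then every point has a $\beta$-majorant with $\beta=\min\{2\rho,4L/\delta\}$.
If $h$ is separable, then every point has a $0$-majorant.
\end{lemma}

The two values in the first claim correspond to $v=y$ and $v=x$.
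In the separable case, each coordinate of $v$ is chosen separately between those of $x$ and $y$.
Appendix~\ref{app:upper} gives the explicit constructions.

Algorithm~\ref{alg} builds a majorant at each anchor and runs composite objective mirror descent (COMID; \citealp{duchi}) for $T$ rounds.
All selections in it are taken to be measurable.

\begin{algorithm}[t]
\caption{Majorized O2NC}\label{alg}
\DontPrintSemicolon
\KwIn{$x_1$, radius $D$, block length $T$, number of blocks $K$, step size $\eta=2D/(G\sqrt T)$.}
\For{$k=1,\dots,K$}{
Choose a $\beta$-majorant $r_k$ at $x_k$, and $u_{k,1}\in\argmin_{\nrm u\le D}r_k(x_k+u)$.\;
\For{$t=1,\dots,T$}{
Query $g_{k,t}$ at a uniformly random point $y_{k,t}$ of the segment $[x_k,x_k+u_{k,t}]$.\;
Set $\ell_{k,t}(u)=\inpr{g_{k,t},u}+r_k(x_k+u)-r_k(x_k)$.\;
Set $u_{k,t+1}=\argmin_{\nrm u\le D}\{\ell_{k,t}(u)+\nrm{u-u_{k,t}}^2/(2\eta)\}$.\;
}
Set $\bar g_k=T^{-1}\sum_tg_{k,t}$ and $x_{k+1}=x_k+u_{k,I_k}$, with $I_k$ uniform on $[T]$.\;
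}
Draw $R$ uniformly from $[K]$ and take $y_R\in\argmin_{y\in\B(x_R,D)}\{\inpr{\bar g_R,y}+r_R(y)\}$.\;
Take the pair $(v,s)$ that Definition~\ref{def:maj}(ii) assigns to $r_R$ and $y_R$.\;
\KwOut{$z=v-\mu s$.}
\end{algorithm}

\subsection{First-order complexity}

Write $\widetilde g_k=T^{-1}\sum_t\nabla f(y_{k,t})$.
Since a decrease of $f+r_k$ from the anchor is also a decrease of $f+e$, the block guarantees telescope although the majorant changes.

\begin{lemma}\label{lem:block}
Under Assumption~\ref{ass:fo}, Algorithm~\ref{alg} satisfies
\[
\E\nrm{\widetilde g_R+\nabla r_R(y_R)}\le\frac{\Delta+L\delta}{DK}+\frac{3G}{\sqrt T}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:upper}. To state the rates, set
\[
\chi=\begin{cases}
1&\text{if $h$ is separable},\\
\min\{1+\rho\delta/\epsilon,\ L/\epsilon\}&\text{otherwise, for $\rho$-weakly convex $h$ with $\rho\in[0,\infty]$}.
\end{cases}
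\]

\begin{theorem}\label{thm:fo}
Let Assumption~\ref{ass:fo} hold, $\delta>0$, and $0<\epsilon\le L$. With $\beta$ from Lemma~\ref{lem:maj} and the convention $1/0=\infty$, set
\[
D=\min\Bigl\{\frac\delta4,\frac\epsilon{9\beta}\Bigr\},\qquad
T=\Bigl\lceil\Bigl(\frac{27G}\epsilon\Bigr)^2\Bigr\rceil,\qquad
K=\Bigl\lceil\frac{9(\Delta+L\delta)}{D\epsilon}\Bigr\rceil .
\]
Then Algorithm~\ref{alg} uses $O\bigl(\chi(\Delta+L\delta)G^2/(\delta\epsilon^3)\bigr)$ stochastic gradients, and $\E\calR_\delta(z)\le\epsilon$.
Moreover, $\E\calP_{\gamma,\delta}(z)\le4\epsilon$ for every $0<\gamma\le\delta/(8L)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:block} and Definition~\ref{def:maj}(ii) give
$\E\nrm{\widetilde g_R+s}\le\epsilon/9+\epsilon/9+\beta D\le\epsilon/3$.
We claim that
\begin{equation}\label{eq:transfer}
\dist(-s,\partial_\delta f(z))\le3\nrm{\widetilde g_R+s}.
\end{equation}
If $\nrm s\le2L$, then $\nrm{z-x_R}\le D+2\mu L=D+\delta/2$.
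All queries of block $R$ then lie in $\B(z,\delta)$, so $\widetilde g_R\in\partial_\delta f(z)$.
If $\nrm s>2L$, the left side of \eqref{eq:transfer} is at most $\nrm s+L\le3(\nrm s-L)\le3\nrm{\widetilde g_R+s}$.
This proves \eqref{eq:transfer}, and $s\in\partial h(z)$ gives $\E\calR_\delta(z)\le\epsilon$.

For the last claim, let $g\in\partial_\delta f(z)$ and $z'\in\prox_{\gamma h}(z-\gamma g)$. Since also $z\in\prox_{\mu h}(z+\mu s)$,
\[
\inpr{s,z'-z}-\frac{\nrm{z'-z}^2}{2\mu}\le h(z')-h(z)\le-\inpr{g,z'-z}-\frac{\nrm{z'-z}^2}{2\gamma}.
\]
For $\gamma\le\mu/2$ this yields $\nrm{z'-z}/\gamma\le4\nrm{g+s}$, and \eqref{eq:transfer} applies again.
The number of queries is $KT$, where $1/D\le4/\delta+9\beta/\epsilon=O(\chi/\delta)$.
\end{proof}

\subsection{Zeroth-order complexity}

\begin{theorem}\label{thm:zo}
Let Assumption~\ref{ass:zo} hold, $\delta>0$, and $0<\epsilon\le L$.
A point $z$ with $\E\calR_\delta(z)\le\epsilon$ can be found with $O\bigl(\chi d(\Delta+L\delta)L^2/(\delta\epsilon^3)\bigr)$ function-value queries.
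\end{theorem}

\begin{proof}
For $w$ uniform on the unit sphere, the estimator
$\frac d\delta\bigl(F(y+\frac\delta2w,\xi)-F(y-\frac\delta2w,\xi)\bigr)w$
has mean $\nabla\hat f(y)$ and second moment at most $16\sqrt{2\pi}\,dL^2$~\citep[Lemma~7]{ks24}.
The initial gap of $\hat f+h$ is at most $\Delta+L\delta$.
Apply Theorem~\ref{thm:fo} to $\hat f+h$ with radius $\delta/2$, and use \eqref{eq:smoothing}.
\end{proof}

\section{Lower bound}\label{sec:lb}

This section shows that the factor $\chi$ cannot be improved.

\begin{theorem}\label{thm:lb}
Let $c=2^{-17}$, and let $L,\Delta,\delta,\epsilon,\rho>0$ satisfy
\begin{equation}\label{eq:range}
\frac{\Delta\epsilon^2}{cL^3}\le\delta\le\frac{c\Delta}L,\qquad
\frac\epsilon\delta\le\rho\le\frac{cL}\delta .
\end{equation}
There are a dimension $d$ polynomial in $L/\epsilon$, a fixed $\rho$-weakly convex $h$, and a distribution over $L$-Lipschitz functions $f$ with $\Phi(0)-\inf\Phi\le\Delta$, with the following property.
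If a randomized algorithm knows $h$ and makes at most
\[
2^{-48}\,\frac{\rho\Delta L^2}{\epsilon^4}
\]
queries to a local oracle for $f$, then with probability at least $0.99$ its output is at distance more than $\delta$ from every $(\delta,\epsilon)$-stationary point.
\end{theorem}

The conditions on $\delta$ imply $\epsilon\le cL$, so $\rho=cL/\delta$ is always admissible.
This choice gives $\Omega(\Delta L^3/(\delta\epsilon^4))$ for all larger $\rho$, including $\rho=\infty$.
Theorem~\ref{thm:fo} with $G=L$, smoothing, and Markov's inequality give matching upper bounds.
Hence \eqref{eq:rate} is the optimal order for all $\rho\ge\epsilon/\delta$ in this range of $\delta$.

\subsection{The hard instance}

The notation below is independent of that in Algorithm~\ref{alg}.
Dividing $f$, $h$, $L$, $\Delta$, and $\rho$ by $\epsilon$, we may assume $\epsilon=1$. Set
\begin{gather*}
a=\frac{32}\rho,\qquad M=\lfloor2^{-26}L^2\rfloor,\qquad Q=2^{-20}\rho\Delta,\qquad
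N=\min\{\lfloor Q\rfloor,M\},\qquad S=\lfloor Q/N\rfloor,\\
n=N(M+1)+1,\qquad B=32Na,\qquad \Lambda=4B\sqrt{Sn},\qquad
\eta=\frac a{512N+n},\qquad\tau=\frac\eta{8M},
\end{gather*}
and $m=Sn+\lceil400(Sn\Lambda/\tau)^2\rceil$.
The instance has $S$ stages of $N$ links each, and every link costs more than $M$ queries.
The dimension is $d=3m$, and we write $x=(u,v,w)$ with $u,v,w\in\R^m$.

\paragraph{The regularizer.}
Let $\omega(t)=8t^2/a$ for $|t|\le a$ and $\omega(t)=16|t|-8a$ otherwise, so that $\omega'(t)=16\min\{t/a,1\}$ for $t\ge0$. Define
\begin{gather*}
h(x)=-\sum_{j=1}^m\omega(u_j+v_j)+\iota_X(x),\\
X=\Bigl\{x\ge0:\ u_j\le a\text{ for all }j,\quad\sum_j(u_j+v_j)\le B,\quad\nrm w\le\Lambda\Bigr\}.
\end{gather*}
On $[0,\infty)$, the function $16t-\omega(t)$ is an MCP penalty.
Each pair $(u_j,v_j)$ acts as a switch: $h$ exerts no force on the pair at the origin, and it pushes $v_j$ upward with force $16$ once $u_j=a$.

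\paragraph{One stage.}
Let $\pi\colon[Sn]\to[m]$ be a uniformly random injection, and call its values \emph{labels}.
Stage $i\in[S]$ receives the $i$th block of $n$ consecutive labels. Suppressing $i$, we name them in order
\[
\alpha_1,\ \sigma_{1,1},\dots,\sigma_{1,M},\ \alpha_2,\ \sigma_{2,1},\dots,\sigma_{2,M},\ \dots,\ \alpha_N,\ \sigma_{N,1},\dots,\sigma_{N,M},\ \zeta .
\]
For $k\in[N]$ and $l\in[M]$, put
\[
U_k=u_{\alpha_k},\quad V_k=v_{\alpha_k},\quad U_{N+1}=Z_i=w_\zeta,\quad
Y_{k,l}=\sqrt M\,w_{\sigma_{k,l}},\quad Y_{k,M+1}=U_{k+1}.
\]
Define affine functions $A_0=0$ and, for $b=(k-1)(M+1)+l$ with $k\in[N]$ and $l\in[M+1]$,
\[
A_b=\sum_{k'<k}(V_{k'}-U_{k'+1})+V_k-Y_{k,l}-b\eta .
\]
Note that $A_b$ involves only the first $b+1$ labels of the stage. The stage function is
\[
\psi_i=-16U_1+64(C_i+E_i),\qquad
C_i=\max_{0\le b<n}A_b,\qquad
E_i=\max_J\sum_{j\in J}(u_j+v_j-\eta),
\]
where $J$ ranges over subsets of $[m]\setminus\{\alpha_1,\dots,\alpha_N\}$ of size at most $512N$, including the empty set.
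The function $\psi_i$ is convex.
The term $C_i$ passes the force on $V_k$ to the next switch $U_{k+1}$, and its $M$ intermediate pieces delay the discovery of that switch.
The term $E_i$ prevents unrelated pairs from exhausting the budget $B$.

\paragraph{Joining the stages.}
Set $\psi_{S+1}=0$ and
\[
P_i=4096\sum_{i'<i}\Bigl(\frac B8-\min\Bigl\{Z_{i'},\frac B4\Bigr\}\Bigr),\qquad
f^\circ=\min_{i\in[S+1]}\{\operatorname{clip}(\psi_i)+P_i\},\qquad
f=f^\circ\circ\Pi,
\]
where $\operatorname{clip}$ truncates to $[-128B,128B]$ and $\Pi$ is the projection onto $\B(0,2\Lambda)$.
Raising $Z_i$ thus moves the minimum from stage $i$ to stage $i+1$.

The next two lemmas are proved in Appendix~\ref{app:lower}.
The second says that a query typically reveals at most one new label.

\begin{lemma}\label{lem:param}
We have $1\le N,S\le M$, $\ Sn>2^{-48}\rho\Delta L^2$, $\ L\delta\le B$, and $\delta\le2^{-17}B$.
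The dimension is polynomial in $L$, the function $h$ is $\rho$-weakly convex, $f$ and all $\psi_i$ are $L$-Lipschitz, and $\Phi(0)-\inf\Phi\le\Delta$.
\end{lemma}

\begin{lemma}\label{lem:hide}
For each $\nu\in[Sn]$ there is a Lipschitz function $f^\circ_\nu$, determined by $\pi(1),\dots,\pi(\nu)$, that agrees with $f^\circ$ on the open set
\[
O_\nu=\bigl\{x:\ |u_j|,|v_j|,|w_j|<\tau\ \text{ for all }j\in\{\pi(\nu),\dots,\pi(Sn)\}\bigr\}.
\]
\end{lemma}

\subsection{Location of the stationary points}

The main step is to show that no convex combination of nearby gradients can balance $h$ before the last stage is complete.

\begin{lemma}\label{lem:key}
Every $(\delta,1)$-stationary point $x$ satisfies $Z_S(x)\ge B/16-\delta$.
\end{lemma}

\begin{proof}
We have $x=(u,v,w)\in X$, and there are $q\in\partial_\delta f(x)$ and $s\in\partial h(x)$ with $\nrm{q+s}\le1$.
Since $x\in X$, we have $0\le C_i(x)+E_i(x)\le B$ and hence $|\psi_i(x)|\le64B$ for every stage.
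By Lemma~\ref{lem:param}, neither $\Pi$ nor the truncation acts on $\B(x,2\delta)$, so $f=\min_i\{\psi_i+P_i\}$ there.

Let $i$ be the smallest index that attains this minimum somewhere in $\B(x,\delta)$.
If $i=S+1$, then $P_{S+1}-P_S\le\psi_S\le128B$ at some point of this ball.
At that point $Z_S\ge B/16$, which proves the claim.

Suppose instead that $i\le S$; we derive a contradiction.
At some point of $\B(x,\delta)$ we have $P_{i+1}-P_i\ge\psi_i-\psi_{i+1}\ge-256B$, which means $Z_i\le3B/16$. Therefore
\begin{equation}\label{eq:gate}
Z_i<B/4\quad\text{on }\B(x,2\delta).
\end{equation}
The Clarke rules for sums and finite minima~\citep[Propositions~2.3.3 and~2.3.12]{clarke} give
\[
q=\sum_{i'\ge i}\theta_{i'}(q^{i'}+p^{i'}),\qquad q^{i'}\in\partial_\delta\psi_{i'}(x),\quad p^{i'}\in\partial_\delta P_{i'}(x),
\]
with nonnegative weights that sum to one.
All $\psi_{i'}$ and $P_{i'}$ are nonincreasing in each $w_j$, so the $w$-entries of all these vectors are nonpositive.

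\emph{Step 1: the $w$-part of $q$ is small.}
Let $H$ be the set of labels $j$ with $w_j\le2B$, so that $\nrm{w_H}\le\Lambda/2$.
If $w_j>2B$, any affine piece $A_b$ that contains $w_j$ is below $-B$ at $x$.
Its slope is at most $\sqrt{3M}\le L/2$, so it is negative, and hence inactive, on $\B(x,2\delta)$.
No $P_{i'}$ depends on such a coordinate on this ball either.
Thus $q_w$ is supported in $H$.

By the form of the normal cone of $X$, we have $s_w=\kappa w-\xi$, where $\kappa\ge0$, $\xi\ge0$, $\xi_jw_j=0$, and $\kappa=0$ unless $\nrm w=\Lambda$.
The entries of $q_w+s_w$ outside $H$ give $\kappa\nrm{w_{H^c}}\le1$.
If $\kappa>0$, then $\nrm{w_H}\le\nrm{w_{H^c}}$, so in either case $\kappa\nrm{w_H}\le1$.
Since $q_w\le0\le\xi$,
\[
\nrm{q_w}\le\nrm{(q_w-\xi)_H}\le1+\kappa\nrm{w_H}\le2 .
\]

\emph{Step 2: reduction to stage $i$.}
By \eqref{eq:gate}, each $p^{i'}$ with $i'>i$ has entry $-4096$ at the coordinate $Z_i$. Hence $1-\theta_i\le2^{-11}$.
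Put $g=\theta_iq^i$, so that $\nrm{g_w}\le2$.
The $u$- and $v$-entries of every $q^{i'}$ lie in $[-64,64]$, and those of $p^{i'}$ vanish.
Consequently, each $u$- or $v$-entry of $g+s$ has absolute value at most $2$.

Let $\lambda\ge0$ be the multiplier in $s$ of the constraint $\sum_j(u_j+v_j)\le B$, and write $\omega'_j=\omega'(u_j+v_j)\in[0,16]$.
For a coordinate $t\in\{u_j,v_j\}$, the entry $s_t$ is $\lambda-\omega_j'$ plus a normal component for the bounds on $t$. Therefore
\begin{align}
g_t&\le\omega'_j-\lambda+2&&\text{if $t>0$ at $x$},\label{eq:up}\\
g_t&\ge\omega'_j-\lambda-2&&\text{unless $t$ is $u_j$ and $u_j=a$}.\label{eq:low}
\end{align}

\emph{Step 3: $\lambda\le3$.}
Suppose $\lambda>3$, so that $\sum_j(u_j+v_j)=B$.
If $j\notin\{\alpha_1,\dots,\alpha_N\}$, then $g_{u_j},g_{v_j}\ge0$.
If also $u_j+v_j>0$, then \eqref{eq:up} forces $\omega_j'>1$, that is, $u_j+v_j>a/16$.
There are at most $16B/a=512N$ such indices, so together they form an admissible set $J$ in $E_i$.
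Using this set, the piece $A_{n-1}$, and \eqref{eq:gate}, we obtain
\[
C_i(x)+E_i(x)\ge B-2\sum_{k=1}^NU_k-Z_i-(512N+n)\eta\ge\tfrac34B-2Na-a .
\]
Thus $\psi_i(x)\ge44B-80a\ge41B$, whereas $\psi_i(x^0)=0$ at $x^0=(0,0,w)$.
By convexity, any subgradient $g'$ of $\psi_i$ at a point of $\B(x,\delta)$ satisfies
\[
\inpr{g',x-x^0}\ge\psi_i(x)-\psi_i(x^0)-2L\delta\ge39B .
\]
Hence $\inpr{g,x-x^0}\ge39\theta_iB>15B$.
But \eqref{eq:up} gives $\inpr{g,x-x^0}\le15B$, a contradiction.

\emph{Step 4: the force reaches the end of the stage.}
By Step~3, the right side of \eqref{eq:low} is at least $\omega_j'-5\ge-5$.
Since $g_{U_1}=-16\theta_i<-5$, we must have $U_1=a$.

Suppose that $U_k=a$ for some $k\in[N]$. Then $\omega'_{\alpha_k}=16$, so $g_{V_k}\ge11$.
Consider the direction that adds $1$ to $V_k$ and to $U_{k+1}$, and adds $M^{-1/2}$ to each $w_{\sigma_{k,l}}$.
Every $A_b$, as well as $E_i$ and $U_1$, is constant along this direction.
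All subgradients of $\psi_i$, at all points, are therefore orthogonal to it, and so is $g$. Thus
\[
g_{U_{k+1}}=-g_{V_k}-\frac1{\sqrt M}\sum_{l=1}^M(g_w)_{\sigma_{k,l}}\le-11+\nrm{g_w}\le-9 .
\]
For $k<N$, this forces $U_{k+1}=a$ by \eqref{eq:low}.
By induction we reach $k=N$, where it says $g_{Z_i}\le-9$. This contradicts $\nrm{g_w}\le2$.
\end{proof}

\subsection{Query complexity}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Condition on the algorithm's random seed.
By Lemma~\ref{lem:param}, we may assume that it makes exactly $Sn-1$ queries, and we regard its output as point number $Sn$.
Consider a simulated run in which query number $\nu$ is answered for the function $f^\circ_\nu\circ\Pi$, and let $x^1,\dots,x^{Sn}$ be its points.

The point $x^\nu$ depends only on $\pi(1),\dots,\pi(\nu-1)$.
Given these labels, each remaining label is uniform on a set of at least $m-Sn$ indices.
Since $\nrm{\Pi x^\nu}\le2\Lambda$, at most $4\Lambda^2/\tau^2$ coordinates of $\Pi x^\nu$ have absolute value $\tau$ or more.
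A union bound gives
\[
\Pr\bigl[\Pi x^\nu\notin O_\nu\text{ for some }\nu\bigr]\le\frac{4(Sn)^2\Lambda^2}{\tau^2(m-Sn)}\le0.01 .
\]
Outside this event, Lemma~\ref{lem:hide} shows that $f=f^\circ_\nu\circ\Pi$ near $x^\nu$ for every $\nu$.
By induction, the real run then equals the simulated run, and its output satisfies $Z_S(\Pi x^{Sn})<\tau$.
Any $x\in X$ within distance $\delta$ of $x^{Sn}$ is also within distance $\delta$ of $\Pi x^{Sn}$.
It therefore has $Z_S(x)<\tau+\delta<B/16-\delta$, and it is not stationary by Lemma~\ref{lem:key}.
\end{proof}

The bound carries over to PGSPs and to optimization over a known closed set. We return to general $\epsilon$.

\begin{corollary}
Under \eqref{eq:range}, the query lower bound of Theorem~\ref{thm:lb} also holds for each of the following tasks:
\begin{enumerate}
\item[(i)] finding a $(\gamma,\delta/2,\epsilon)$-PGSP of $f+h$, for any $0<\gamma\le\delta/(2\epsilon)$;
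\item[(ii)] finding a $(\delta,\epsilon/4)$-stationary point of a $\sqrt2L$-Lipschitz function plus the indicator of a known closed set, with initial gap at most $\Delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $g$ and $x'$ witness that $x$ is such a PGSP.
Then $\nrm{x-x'}\le\delta/2$, $g\in\partial_\delta f(x')$, and $(x-x')/\gamma-g\in\partial h(x')$.
So $x$ is within distance $\delta$ of the $(\delta,\epsilon)$-stationary point $x'$.

(ii) Minimize $f(x)+Lt$ over $\Omega=\{(x,t):Lt\ge h(x)\}$, starting from the origin.
If $(x,t)$ is $(\delta,\epsilon/4)$-stationary, there are $q\in\partial_\delta f(x)$ and a limiting normal $(p,-\theta L)$ of $\Omega$ at $(x,t)$ with $\nrm{q+p}\le\epsilon/4$ and $|1-\theta|L\le\epsilon/4$.
In particular, $\theta\ge1/2$.
Since $h$ is continuous on $X$, this forces $Lt=h(x)$, and then $p=\theta s$ for some $s\in\partial h(x)$~\citep[Theorem~8.9]{rw}.
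Hence $\theta\nrm{q+s}\le\nrm{q+p}+|1-\theta|L\le\epsilon/2$, so $x$ is $(\delta,\epsilon)$-stationary for $f+h$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Arjevani et~al.(2023)]{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.
\bibitem[Buzaglo and Kornowski(2026)]{buzaglo} G.~Buzaglo and G.~Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.
\bibitem[Carmon et~al.(2020)]{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.
\bibitem[Chen et~al.(2025)]{chen} Z.~Chen, P.~Yu, and H.~Huang. Zeroth-order methods for stochastic nonconvex nonsmooth composite optimization. arXiv:2510.04446, 2025.
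\bibitem[Clarke(1990)]{clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.
\bibitem[Cutkosky et~al.(2023)]{cutkosky} A.~Cutkosky, H.~Mehta, and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In \emph{ICML}, 2023.
\bibitem[Davis and Grimmer(2019)]{davis} D.~Davis and B.~Grimmer. Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. \emph{SIAM Journal on Optimization}, 2019.
\bibitem[Duchi et~al.(2010)]{duchi} J.~C. Duchi, S.~Shalev-Shwartz, Y.~Singer, and A.~Tewari. Composite objective mirror descent. In \emph{COLT}, 2010.
\bibitem[Fan and Li(2001)]{fan} J.~Fan and R.~Li. Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{Journal of the American Statistical Association}, 2001.
\bibitem[Goldstein(1977)]{goldstein} A.~A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Mathematical Programming}, 1977.
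\bibitem[Grimmer and Jia(2025)]{grimmer} B.~Grimmer and Z.~Jia. Goldstein stationarity in Lipschitz constrained optimization. \emph{Optimization Letters}, 2025.
\bibitem[Kornowski(2026)]{kornowski26} G.~Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
\bibitem[Kornowski and Shamir(2024)]{ks24} G.~Kornowski and O.~Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. \emph{Journal of Machine Learning Research}, 2024.
\bibitem[Li and Pan(2026)]{lipan} J.~Li and S.~Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.
\bibitem[Li et~al.(2026)]{lty} M.~Li, T.~Tsuchiya, and K.~Yamanishi. Composite online-to-nonconvex conversion with optimal oracle complexity. arXiv:2610.12328, 2026.
\bibitem[Liu et~al.(2024)]{liu} Z.~Liu, C.~Chen, L.~Luo, and B.~K.~H. Low. Zeroth-order methods for constrained nonconvex nonsmooth stochastic optimization. In \emph{ICML}, 2024.
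\bibitem[Metel and Takeda(2019)]{metel} M.~R. Metel and A.~Takeda. Simple stochastic gradient methods for non-smooth non-convex regularized optimization. In \emph{ICML}, 2019.
\bibitem[Nemirovski and Yudin(1983)]{ny} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Rockafellar and Wets(1998)]{rw} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem[Sahinoglu et~al.(2025)]{sahinoglu} E.~Sahinoglu, Y.~Sun, and S.~Shahrampour. Finite-time analysis of stochastic nonconvex nonsmooth optimization on the Riemannian manifolds. In \emph{NeurIPS}, 2025.
\bibitem[Xu et~al.(2019)]{xu} Y.~Xu, R.~Jin, and T.~Yang. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. In \emph{NeurIPS}, 2019.
\bibitem[Zhang(2010)]{zhang10} C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. \emph{Annals of Statistics}, 2010.
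\bibitem[Zhang et~al.(2020)]{zhang20} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In \emph{ICML}, 2020.
\end{thebibliography}

\appendix

\section{Deferred proofs for Majorized O2NC}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:maj}]
For $s\in\calS(x)$, using $z=x-\mu s$ in the definition of $e(y)$ gives
\begin{equation}\label{eq:quad}
e(y)\le e(x)+\inpr{s,y-x}+\frac{\nrm{y-x}^2}{2\mu}\qquad\text{for all }y .
\end{equation}
In particular, $\calS(x)=\{\nabla e(x)\}$ wherever $e$ is differentiable.

\emph{Arbitrary $h$.}
The right side of \eqref{eq:quad} is a majorant at $x$ with $\beta=1/\mu=4L/\delta$, using $v=x$.

\emph{Weakly convex $h$ with $2\rho\le1/\mu$.}
The quadratic form $\frac1{2\mu}\nrm{z-y}^2+\rho\nrm y^2-\frac\rho2\nrm z^2$ is nonnegative, since $\nrm z^2\le2\nrm{z-y}^2+2\nrm y^2$.
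Hence $h(z)+\frac1{2\mu}\nrm{z-y}^2+\rho\nrm y^2$ is jointly convex in $(y,z)$.
Minimizing over $z$ shows that $e+\rho\nrm\cdot^2$ is convex.
By \eqref{eq:quad}, this convex function is touched from above at every point by a smooth function, so it is differentiable.
Thus $r(y)=e(y)+\rho\nrm{y-x}^2$ is a $2\rho$-majorant, using $v=y$ and $s=\nabla e(y)$.

\emph{Separable $h$.}
Here $e$ is the sum of the one-dimensional envelopes, and $\calS$ is the product of the one-dimensional slope sets.
It suffices to construct a $0$-majorant for $d=1$ and then sum over the coordinates.

Let $\sigma(t)=\max\calS(t)$.
The proximal map is monotone, as one sees by adding the optimality inequalities at two points.
Hence $t-\mu\sigma(t)$ is nondecreasing, that is,
\begin{equation}\label{eq:onesided}
\sigma(t')\le\sigma(t)+(t'-t)/\mu\qquad\text{for }t\le t' .
\end{equation}
Define
\[
\bar\sigma(y)=\begin{cases}\sup_{t\in[x,y]}\sigma(t),&y\ge x,\\ \inf_{t\in[y,x]}\sigma(t),&y\le x,\end{cases}
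\qquad r(y)=e(x)+\int_x^y\bar\sigma(t)\,\mathrm dt .
\]
The function $\bar\sigma$ is nondecreasing, and it is $(1/\mu)$-Lipschitz by \eqref{eq:onesided}.
So $r$ is convex and differentiable, with $r'=\bar\sigma$.
Since $e$ is locally Lipschitz, $e(y)=e(x)+\int_x^y\sigma(t)\,\mathrm dt$.
We have $\bar\sigma\ge\sigma$ to the right of $x$ and $\bar\sigma\le\sigma$ to the left, which gives $r\ge e$.
Finally, $\bar\sigma(y)$ is a limit of values $\sigma(t_k)$ with $t_k$ between $x$ and $y$.
A subsequence of $(t_k)$ converges to some $v$ between $x$ and $y$, and $\bar\sigma(y)\in\calS(v)$ because $\calS$ has closed graph.
This is condition (ii) with $\beta=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $\Psi=f+e$. Then $\Psi(x_1)\le\Phi(x_1)$. For any $x$ and $z\in\prox_{\mu h}(x)$,
\[
\Psi(x)\ge\Phi(z)-L\nrm{x-z}+\frac{\nrm{x-z}^2}{2\mu}\ge\inf\Phi-\frac{\mu L^2}2 .
\]
Hence $\Psi(x_1)-\inf\Psi\le\Delta+L\delta$.

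Fix a block $k$, and let $y_k=x_k+u^*$ minimize $\inpr{\bar g_k,y}+r_k(y)$ over $\B(x_k,D)$.
Since $u_{k,1}$ minimizes the composite term, the COMID bound~\citep[Theorem~2]{duchi} states that
\[
\sum_{t=1}^T\bigl(\ell_{k,t}(u_{k,t})-\ell_{k,t}(u^*)\bigr)\le\frac{\nrm{u^*-u_{k,1}}^2}{2\eta}+\frac\eta2\sum_{t=1}^T\nrm{g_{k,t}}^2 .
\]
The right side has expectation at most $2DG\sqrt T$.
Optimality of $u^*$ gives $\bar g_k+\nabla r_k(y_k)=-\lambda u^*$, where $\lambda\ge0$, and $\lambda=0$ unless $\nrm{u^*}=D$. By convexity,
\[
\frac1T\sum_{t=1}^T\ell_{k,t}(u^*)\le\inpr{\bar g_k+\nabla r_k(y_k),u^*}=-D\nrm{\bar g_k+\nabla r_k(y_k)} .
\]
Because $y_{k,t}$ is uniform on its segment, the conditional mean of $\inpr{g_{k,t},u_{k,t}}$ is $f(x_k+u_{k,t})-f(x_k)$.
By Definition~\ref{def:maj}(i), the conditional mean of $\ell_{k,t}(u_{k,t})$ is then at least $\Psi(x_k+u_{k,t})-\Psi(x_k)$.
Averaging over $t$ yields
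\[
\E[\Psi(x_{k+1})-\Psi(x_k)]\le-D\,\E\nrm{\bar g_k+\nabla r_k(y_k)}+\frac{2DG}{\sqrt T}.
\]
The errors $g_{k,t}-\nabla f(y_{k,t})$ are martingale differences, so $\E\nrm{\bar g_k-\widetilde g_k}\le G/\sqrt T$.
Summing over $k$ and dividing by $DK$ proves the lemma.
\end{proof}

\section{Deferred proofs for the lower bound}\label{app:lower}

Recall that $\epsilon=1$, so \eqref{eq:range} gives $L\ge2^{17}$.

\begin{proof}[Proof of Lemma~\ref{lem:param}]
We have $M\ge2^{-27}L^2$. By \eqref{eq:range},
\[
Q\ge2^{-20}\Delta/\delta\ge L/8\ge1,\qquad Q\le2^{-20}c^2L^4=2^{-54}L^4\le M^2 .
\]
Thus $1\le N\le M$ and $Q/2\le SN\le Q$.
If $N=M$, then $S\le M$ and $B=2^{10}N/\rho\ge2^{-17}L^2/\rho\ge L\delta$.
Otherwise $N=\lfloor Q\rfloor$, so $S=1$ and $B\ge2^9Q/\rho=2^{-11}\Delta\ge L\delta$.
In both cases $\delta\le B/L\le2^{-17}B$ and $Sn>SNM\ge2^{-48}\rho\Delta L^2$.
Also, $\Lambda/\tau=1024NM(512N+n)\sqrt{Sn}$, so $m$ is bounded by a polynomial in $M$.

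The derivative $\omega'$ is $(\rho/2)$-Lipschitz.
Hence the gradient of $\sum_j\omega(u_j+v_j)$ is $\rho$-Lipschitz, and $h$ is $\rho$-weakly convex because $X$ is convex.

The Lipschitz constants of $A_b$, $E_i$, and $P_i$ are at most $\sqrt{2N+M}$, $32\sqrt N$, and $4096\sqrt S$.
So those of $\psi_i$ and of $\operatorname{clip}(\psi_i)+P_i$ are at most
\[
(16+64\sqrt3+2048+4096)\sqrt M\le2^{13}\sqrt M\le L .
\]
Taking a minimum and composing with $\Pi$ preserve this bound.

Finally, $\Phi(0)=0$, while $f\ge-128B-512SB$ and $h\ge-16B$.
The gap is therefore at most $656SB\le656\cdot2^{10}Q/\rho\le\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Suppose that $\pi(\nu)$ is label number $b+1$ of stage $i$, where $0\le b<n$.
We make three changes to the formula for $f^\circ$, none of which affects its values on $O_\nu$.

First, remove the indices $i'>i$ from the minimum.
On $O_\nu$ we have $Z_i,\dots,Z_S<\tau<B/16$, so $P_{i'}-P_i>256B$.
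Two truncated values differ by at most $256B$, so these indices do not attain the minimum.

Second, remove the pieces $A_{b'}$ with $b'>b$ from $C_i$.
In $A_{b'}-A_b$, all terms that involve the first $b$ labels of the stage cancel.
The remaining coordinates have absolute value below $\tau$, and the absolute values of their coefficients sum to at most $2N+2\sqrt M\le4M$.
Hence $A_{b'}-A_b\le4M\tau-\eta<0$ on $O_\nu$.

Third, in $E_i$, exclude from $J$ only those $\alpha_k$ that occur among $\pi(1),\dots,\pi(\nu)$.
Each newly allowed index $j$ has $u_j+v_j-\eta<2\tau-\eta<0$ on $O_\nu$, so it belongs to no maximizing set.

The resulting function $f^\circ_\nu$ involves only the labels of earlier stages and the first $b+1$ labels of stage $i$.
These are exactly $\pi(1),\dots,\pi(\nu)$.
\end{proof}

\end{document}
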